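# The Gap between Weak and Strong Solutions of Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a weak solution $\widehat x$ of a generalized vector equilibrium problem can be certified by $k$ fixed points of $T(\widehat x)$. The trifunction is assumed to be cone-concave–convex, cone-upper semicontinuous and bounded below in a finite-dimensional ordered space, and $T$ has compact convex values. We find the exact factor that is lost for each ordering cone and order unit. In dimension $m$, the worst factor is $m/\sqrt{\min\{k,m\}}$, up to a constant times a power of $\log 2k$. The lower bound comes from polyhedral cones built from expanders. For the Pareto cone and $k\leqslant m$, the factor is only of order $m/k$. We also determine its order for the semidefinite cone.

**Key words:** Generalized vector equilibrium problems, Weak and strong solutions, Nonlinear scalarization, Lower bounds, Expanders

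## 1. Introduction

Let $X$ and $Y$ be real Hausdorff topological vector spaces, let $K\subset X$ be nonempty and convex, and let $T$ be a multi-valued mapping of $K$ into $D\subset Y$. Let $\mathcal Z$ be a finite-dimensional real vector space with an *ordering cone* $C$, that is, a closed convex cone with $\mathrm{Int}\,C\neq\emptyset$ and $C\neq\mathcal Z$. Given $f:K\times D\times K\to\mathcal Z$, a point $\widehat x\in K$ is a *weak solution* of the generalized vector equilibrium problem (GVEP) if for every $u\in K$ some $y\in T(\widehat x)$ satisfies
$$f(\widehat x,y,u)\notin-\mathrm{Int}\,C.$$
It is a *strong solution* if one $y$ serves for all $u$.

Strong solutions of vector variational inequalities were studied by Konnov and Yao (1997), among others. For trifunctions, Chiang, Chadli and Yao (2004) obtained them under two different diagonal conditions. Their Theorem 3.1 requires $f(x,y,x)\notin-\mathrm{Int}\,C$ for *every* $y\in T(x)$. Their Theorem 3.3, for $f$ that is $C$-concave in $y$ and $C$-convex in $u$, requires $f(x,y,x)=0$ for *some* $y\in T(x)$. Both conditions imply
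$$\text{for every } x\in K \text{ there is } y\in T(x) \text{ with } f(x,y,x)\notin-\mathrm{Int}\,C. \tag{1.1}$$

The second theorem is proved by turning a weak solution into a strong one through the scalarization of Oettli (1997), and the argument suggests that (1.1) should suffice. It does not. Take $C=\mathbb R^2_+$, $K=D=T(x)=[0,1]$ and
$$f(x,y,u)=\bigl(2yu-1,\ 2(1-y)(1-u)-1\bigr).$$
Every point is a weak solution, as one sees by using $y=0$ or $y=1$. For any fixed $y$, however, both components are at most $-1/2$ at $u=1-y$. Remark 3.1 identifies the step of the argument that fails.

In this paper, we determine how much of the conclusion survives under (1.1). Fix $e\in\mathrm{Int}\,C$ and suppose that $f+e$ takes its values in $C$. For bounded $f$ this is only a choice of scale. For an integer $k\geqslant1$ and a real $\gamma\geqslant1$, we call $\widehat x$ a *$(k,\gamma)$-solution* if there are $y_1,\dots,y_k\in T(\widehat x)$ such that
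$$\text{for every } u\in K,\qquad f(\widehat x,y_l,u)+(1-1/\gamma)\,e\notin-\mathrm{Int}\,C\quad\text{for some } l.$$
Thus a weak solution lets $f+e$ reach the level $1$ with all of $T(\widehat x)$, while a $(k,\gamma)$-solution lets it reach the level $1/\gamma$ with $k$ points. The $(1,1)$-solutions are the strong solutions.

We identify the least $\gamma=\gamma_k(C,e)$ for which $(k,\gamma)$-solutions always exist under (1.1) and the convexity, semicontinuity and coercivity conditions of Theorem 3.1 below. Its size is as follows, where $c>0$ is an absolute constant.

| Ordering cone | $\gamma_k(C,e)$ |
|---|---|
| $\mathbb R^m_+$, with $e=(1,\dots,1)$ | between $m/k$ and $\lceil m/k\rceil$ |
| positive semidefinite $n\times n$ matrices, with $e=I$ | of order $\max\{1,\ n/\log(2+k/n)\}$ |
| worst case in dimension at most $m$, for $k\leqslant m$ | between $c\,m/(\sqrt k\,\log^5 2k)$ and $14\,m/\sqrt k$ |

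The main result is the lower bound in the last line. The Pareto cone is the worst cone for $k=1$, but it is far from the worst for large $k\leqslant m$. For $k$ near $\sqrt m$, the two standard examples (the orthant and a family of nearly orthogonal vectors) give lower bounds of order at most $\sqrt m$. The true order is $m^{3/4}$ up to logarithms.

Several earlier works are related. Anastassiou and Salahuddin (2013) obtain strong solutions under the hypotheses of Ferro's minimax theorem. The use of $k$ responses fixed in advance is the idea of finite adaptability in robust optimization (Bertsimas and Caramanis, 2010), where bounds in terms of the symmetry of an uncertainty set are known (Bertsimas, Goyal and Sun, 2011). For $k=1$, the quantity we use is related to Minkowski's measure of asymmetry by Matsumoto and Kimura (2018). Our general upper bound follows quickly from a sparsification lemma of Barvinok (2014); see also Krieg *et al.* (2024). Those two papers give a factor of order $\sqrt m$ with a number of points proportional to $m$. We know of no earlier determination of the rate for $1\ll k\ll m$.

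Section 2 contains the definition of $\gamma_k$ and the tools we need. In Section 3, we prove the existence theorem and its sharpness, and state the bounds in terms of the dimension. Section 4 contains the main construction. Section 5 treats the Pareto and semidefinite cones.

We write $\mathrm{co}(A)$ for the convex hull of $A$, $1_A$ for its indicator function, and $\delta_x=1_{\{x\}}$. The letters $c,c'$ denote positive absolute constants, which may change from line to line.

## 2. Preliminaries

Let $C^*$ be the cone of linear functionals that are nonnegative on $C$. The set $B=\{\lambda\in C^*:\lambda(e)=1\}$ is a compact convex base of $C^*$. Oettli's function $\psi(z)=\max_{\lambda\in B}\lambda(z)$ satisfies
$$z-te\notin-\mathrm{Int}\,C\iff\psi(z)\geqslant t .$$

A function $g$ from a convex set into $\mathcal Z$ is *$C$-convex* if $\lambda\circ g$ is convex for every $\lambda\in B$, and *$C$-concave* if $-g$ is $C$-convex. (Chiang, Chadli and Yao use a slightly stronger notion. Our examples are affine in each variable and satisfy both.) A function $g$ is *$C$-upper semicontinuous* if $g^{-1}(z-\mathrm{Int}\,C)$ is open for every $z$. In that case $\psi\circ g$ is upper semicontinuous.

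For $\lambda\in B$ and $\mu=(\mu_1,\dots,\mu_k)\in B^k$, put
$$R(\lambda\mid\mu)=\sup\{\lambda(z): z\in C,\ \mu_l(z)\leqslant1\text{ for all } l\}\in[1,\infty],$$
and define
$$\gamma_k(C,e)=\sup\ \inf_{\mu\in B^k}\ \sum_j p_jR(\lambda_j\mid\mu).$$
The supremum is over all finite families $\lambda_j\in B$ with weights $p_j>0$ of sum $1$.

Clearly $\gamma_k$ is nonincreasing in $k$. Matsumoto and Kimura (2018, Theorem 1 and Corollary 2) show that $\min_{\mu\in B}\max_{\lambda\in B}R(\lambda\mid\mu)$ is one plus the Minkowski asymmetry of $B$, and hence is at most $\dim\mathcal Z$. Therefore $\gamma_k(C,e)\leqslant\dim\mathcal Z$.

**LEMMA 2.1.** *If $R(\lambda\mid\mu)<\infty$, there are $t_1,\dots,t_k\geqslant0$ with $\sum_lt_l=R(\lambda\mid\mu)$ and $\lambda\leqslant\sum_lt_l\mu_l$ on $C$.*

*Proof.* The point $z=0$ satisfies the constraints $\mu_l(z)\leqslant1$ strictly. By Lagrange duality, there are $t_l\geqslant0$ with
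$$R(\lambda\mid\mu)=\sum_lt_l+\sup_{z\in C}\Bigl(\lambda-\sum_lt_l\mu_l\Bigr)(z).$$
A finite supremum of a linear functional over a cone is zero. □

Let $\Omega$ be a nonempty finite set and let $\mathcal Z\subset\mathbb R^\Omega$ be a subspace containing $e=1_\Omega$. The nonnegative functions in $\mathcal Z$ form a polyhedral ordering cone, which we call a *function cone*. By Farkas' lemma, $B$ is the convex hull of the evaluations $\lambda_x(z)=z(x)$. Thus every element of $B$ is represented by a probability measure on $\Omega$.

**LEMMA 2.2.** *Let $C$ be a function cone on $\Omega$ and let $a\geqslant0$. Suppose that for each $x\in\Omega$ there is $z_x\in C$ with $z_x(x)\geqslant1$ and $z_x\leqslant a+\delta_x$. Then $\gamma_k(C,e)\geqslant(a+k/|\Omega|)^{-1}$.*

*Proof.* For probability measures $\mu_1,\dots,\mu_k$, we have $R(\lambda_x\mid\mu)\geqslant(a+\sum_l\mu_l(\{x\}))^{-1}$. Average over $x$ and apply Jensen's inequality. □

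We also need three known facts.

**PROPOSITION 2.1 (Fan, 1984, Theorem 4).** *For $u\in K$, let $S(u)$ be relatively closed in $K$. Suppose that $\mathrm{co}(E)\subset\bigcup_{u\in E}S(u)$ for every finite $E\subset K$, and that $\bigcap_{u\in K_1}S(u)$ is compact for some nonempty compact convex $K_1\subset K$. Then $\bigcap_{u\in K}S(u)\neq\emptyset$.*

**PROPOSITION 2.2 (Barvinok, 2014, proof of Lemma 3.1).** *If $\dim\mathcal Z\leqslant m$, there are at most $4m$ points $\nu_i\in B$ and weights $a_i>0$ with $\sum_ia_i\leqslant9m$ such that*
$$\lambda(z)^2\leqslant\sum_ia_i\nu_i(z)^2\qquad\text{for all }\lambda\in B,\ z\in\mathcal Z.$$

This combines John's theorem with the sparsification theorem of Batson, Spielman and Srivastava (2012).

**PROPOSITION 2.3.** *For $d\geqslant1$ and $M\geqslant2$, there are $M$ unit vectors in $\mathbb R^d$ whose pairwise inner products have absolute value at most $2\sqrt{(\ln M)/d}$.*

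*Proof.* Choose the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each pair violates the bound with probability at most $2/M^2$. There are fewer than $M^2/2$ pairs. □

## 3. Existence Results

Our first theorem shows that $\gamma_k(C,e)$ is the exact constant.

**THEOREM 3.1.** *Let $C$ be an ordering cone in a finite-dimensional space, let $e\in\mathrm{Int}\,C$, and let $k\geqslant1$. Consider the following conditions.*

(i) *$T$ is upper semicontinuous, with nonempty compact convex values.*

(ii) *Condition (1.1) holds.*

(iii) *Each function $u\mapsto f(x,y,u)$ is $C$-convex.*

(iv) *Each function $(x,y)\mapsto f(x,y,u)$ is $C$-upper semicontinuous on $K\times D$.*

(v) *Each function $y\mapsto f(x,y,u)$ is $C$-concave on $T(x)$.*

(vi) *There are a nonempty compact $K_0\subset K$ and a nonempty compact convex $K_1\subset K$ such that, for each $x\in K\setminus K_0$, some $u\in K_1$ satisfies $f(x,y,u)\in-\mathrm{Int}\,C$ for all $y\in T(x)$.*

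(vii) *$f(x,y,u)+e\in C$ whenever $x,u\in K$ and $y\in T(x)$.*

*Then the following statements hold.*

(a) *Under* (i)–(vii), *a weak solution exists, and every weak solution is a $(k,\gamma_k(C,e))$-solution.*

(b) *If $1\leqslant\gamma<\gamma_k(C,e)$, there is a problem satisfying* (i)–(vii) *in which every point is a weak solution and no point is a $(k,\gamma)$-solution. One can take $K$ and $D$ to be polytopes, $T\equiv D$, and $f$ independent of $x$ and affine in each of $y$ and $u$.*

*Proof of* (a). Let $S(u)$ be the set of $x\in K$ such that $\psi(f(x,y,u))\geqslant0$ for some $y\in T(x)$. Its complement is open in $K$, by (i), (iv) and the tube lemma. If $x=\sum_jt_ju_j$ is a convex combination and $y$ is given by (ii), then
$$0\leqslant\psi(f(x,y,x))\leqslant\sum_jt_j\psi(f(x,y,u_j)),$$
so $x$ lies in some $S(u_j)$. By (vi), $\bigcap_{u\in K_1}S(u)$ is a closed subset of $K_0$. Proposition 2.1 now gives a weak solution.

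Let $\widehat x$ be any weak solution. Write $g(y,u)=f(\widehat x,y,u)+e$ and $\gamma=\gamma_k(C,e)$. Fix a nonempty finite $E\subset K$ and $0<\varepsilon<1$. We claim that there are finitely many $\lambda_j\in B$ and $y_j\in T(\widehat x)$, with weights $p_j>0$ of sum $1$, such that
$$\sum_jp_j\lambda_j(g(y_j,u))>1-\varepsilon\qquad\text{for all }u\in E. \tag{3.1}$$
Otherwise the convex hull of the vectors $(\lambda(g(y,u)))_{u\in E}$, for $\lambda\in B$ and $y\in T(\widehat x)$, misses $(1-\varepsilon,\infty)^E$. Separation then gives a probability vector $(t_u)$ with $\sum_ut_u\lambda(g(y,u))\leqslant1-\varepsilon$ for all such $\lambda$ and $y$. By (iii), $\psi(g(y,\sum_ut_uu))\leqslant1-\varepsilon$ for all $y\in T(\widehat x)$. This is impossible for a weak solution.

Choose $\mu\in B^k$ with $\sum_jp_jR(\lambda_j\mid\mu)<\gamma+\varepsilon$, and let $t_{jl}$ be the multipliers of Lemma 2.1 for $\lambda_j$. Put
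$$s_l=\sum_jp_jt_{jl},\qquad \widehat y_l=\frac1{s_l}\sum_jp_jt_{jl}\,y_j\in T(\widehat x),$$
with $\widehat y_l\in T(\widehat x)$ arbitrary if $s_l=0$. Then $\sum_ls_l<\gamma+\varepsilon$. For $u\in E$, we obtain from (3.1), (vii) and (v) that
$$1-\varepsilon<\sum_{j,l}p_jt_{jl}\,\mu_l(g(y_j,u))\leqslant\sum_ls_l\,\mu_l(g(\widehat y_l,u))\leqslant(\gamma+\varepsilon)\max_l\psi(g(\widehat y_l,u)).$$
Hence the closed sets
$$\Bigl\{(y_1,\dots,y_k)\in T(\widehat x)^k:\ \max_l\psi(g(y_l,u))\geqslant\tfrac{1-\varepsilon}{\gamma+\varepsilon}\ \text{ for all }u\in E\Bigr\}$$
are nonempty. They have the finite intersection property, and $T(\widehat x)^k$ is compact. A common point shows that $\widehat x$ is a $(k,\gamma)$-solution.

*Proof of* (b). Choose $\lambda_1,\dots,\lambda_N\in B$ and weights $p_j$ with $\sum_jp_jR(\lambda_j\mid\mu)>\gamma$ for every $\mu\in B^k$. Let $D$ be the standard simplex in $\mathbb R^N$, and put
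$$K_\infty=\Bigl\{u\in C^N:\sum_jp_j\lambda_j(u_j)=1\Bigr\},\qquad g(y,u)=\sum_jy_ju_j .$$
For each $u\in K_\infty$ some $j$ has $\lambda_j(u_j)\geqslant1$. Thus $\psi(g(y,u))\geqslant1$ at a vertex $y$ of $D$.

Suppose that $y^1,\dots,y^k\in D$ satisfy $\max_l\psi(g(y^l,u))\geqslant1/\gamma$ for all $u\in K_\infty$. Then the convex set $\{(g(y^l,u)-e/\gamma)_l:u\in K_\infty\}$ misses $(-\mathrm{Int}\,C)^k$. Separation gives $\mu\in B^k$ and a probability vector $(s_l)$ with
$$\sum_ls_l\,\mu_l(g(y^l,u))\geqslant1/\gamma\qquad\text{for all }u\in K_\infty .$$
Choose $z_j\in C$ with $\mu_l(z_j)\leqslant1$ for all $j,l$ and $r:=\sum_jp_j\lambda_j(z_j)>\gamma$. At $u=(z_j/r)_j$ the left side is at most $1/r$, a contradiction.

Consequently, the open sets $\{(y^l):\max_l\psi(g(y^l,u))<1/\gamma\}$, for $u\in K_\infty$, cover $D^k$. Take a finite subcover and let $K$ be the convex hull of the corresponding points $u$. Then $T\equiv D$ and $f(x,y,u)=g(y,u)-e$ have the required properties. □

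**COROLLARY 3.1.** *Conditions* (i)–(vii) *always yield a $(k,1)$-solution if and only if $B$ has at most $k$ extreme points. In particular, they always yield a strong solution if and only if $C$ is a half-space.*

*Proof.* By Theorem 3.1, we must decide when $\gamma_k=1$. If $B=\mathrm{co}\{\mu_1,\dots,\mu_k\}$, then $R(\cdot\mid\mu)\equiv1$.

Conversely, suppose that $\gamma_k=1$ and that $\lambda_0,\dots,\lambda_k$ are distinct extreme points of $B$. Along some sequence in $B^k$, all the numbers $R(\lambda_j\mid\cdot)$ tend to $1$. Lemma 2.1 and compactness give $\mu\in B^k$ and probability vectors $(t_{jl})_l$ with $\sum_lt_{jl}\mu_l-\lambda_j\in C^*$. This functional vanishes at $e$, so it is zero. Hence each $\lambda_j$ is one of the $k$ points $\mu_l$, which is impossible. □

**REMARK 3.1.** (i) Proposition 2.5(ii) of Chiang, Chadli and Yao (2004) asserts that $\psi\circ g$ is concave when $g$ is $C$-concave. This fails for the identity map of $\mathbb R^2$ with $C=\mathbb R^2_+$. The statement of their Theorem 3.3 is nevertheless correct. When $f(x,y,x)=0$ for some $y\in T(x)$, one can fix $\lambda\in B$ and work with the real trifunction $\lambda\circ f$. It has a weak solution by the first paragraph of the proof above, and the scalar minimax theorem makes that solution strong.

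(ii) Even under their hypotheses, a given weak solution can be as far from strong as in (b). With $K$, $D$ and $g$ as in that proof, consider the vector variational inequality on $\mathrm{co}(\{0\}\cup(K\times\{1\}))$ whose constant set of operators consists of the maps $(u,\tau)\mapsto g(y,u)-\tau e$, $y\in D$. The origin is a weak solution at which (vii) holds, and it is not a $(k,\gamma)$-solution.

Let $\Gamma(m,k)$ be the supremum of $\gamma_k(C,e)$ over all pairs $(C,e)$ with $\dim\mathcal Z\leqslant m$. The following is our main result.

**THEOREM 3.2.** *There is an absolute constant $c>0$ such that, for all $m,k\geqslant1$,*
$$\frac{c}{\log^52k}\cdot\frac m{\sqrt{\min\{k,m\}}}\ \leqslant\ \Gamma(m,k)\ \leqslant\ \frac{14\,m}{\sqrt{\min\{k,m\}}}.$$
*The lower bound holds already for polyhedral cones.*

*Proof of the upper bound.* By monotonicity, we may assume $k\leqslant m$. List each point $\nu_i$ of Proposition 2.2 exactly $\lceil a_i\rceil$ times. The list has at most $13m$ entries. Split it into at most $k$ groups of size at most $\lceil13m/k\rceil\leqslant14m/k$. Let $\mu_1,\dots,\mu_k$ be the averages of the groups, repeated if necessary.

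If $z\in C$ and $\mu_l(z)\leqslant1$ for all $l$, then every $\lambda\in B$ satisfies
$$\lambda(z)^2\leqslant\sum_{\text{groups }G}\Bigl(\sum_{\nu\in G}\nu(z)\Bigr)^2\leqslant k\,(14m/k)^2 .$$
Thus $R(\lambda\mid\mu)\leqslant14m/\sqrt k$. □

The lower bound is proved in the next section. We do not know whether its logarithmic factor can be removed for $k\leqslant m$.

## 4. Cones with a Large Gap

**THEOREM 4.1.** *Let $k\geqslant2^{40}$ be a power of $4$, let $L=\log_2k$, and let $n\geqslant k$ be a power of $2$. There is a function cone $C$ in a space of dimension at most $34L^2n$ with*
$$\gamma_k(C,e)\geqslant\frac{n}{2^{36}L^3\sqrt k}.$$

Given any $k$ probability measures, we must find, for most points $x$, a function in $C$ that is large at $x$ and has a small integral against each measure. A sum of $\sqrt k$ indicators of random cells through $x$ would do if the measures had no large atoms. We therefore include in $\mathcal Z$ functions that remove the value at an atom and spread it over other points, without destroying nonnegativity. Different atoms need different amounts of spreading, so the construction uses several scales.

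Expansion and unique neighbours are familiar tools; see Sipser and Spielman (1996) and Capalbo *et al.* (2002). We prove the properties that we use. In this section $x$ and $y$ denote points of a finite set.

Put $Q=\sqrt k$ and $N=nk^4$. Let $q_0$ be the power of $2$ with $256L\leqslant q_0<512L$, and note that $q_0<Q$. A *scale* is a power of two $q$ with $q_0\leqslant q\leqslant Q$. There are at most $L/2$ scales. For each scale we shall choose maps
$$h_{q,a}:\{1,\dots,N\}\to\{1,\dots,n/q\},\qquad a=1,\dots,q.$$
The fibres $h_{q,a}^{-1}(i)$ are the *$q$-cells*. They are indexed by the pairs $(a,i)$ and may be empty. Thus there are $n$ cells at each scale $q$, and each point lies in exactly $q$ of them. For a set $S$ of points, put
$$d_q(S)=\sum_{q\text{-cells }b}\max\{|S\cap b|-1,\,0\}.$$

For a function $\varphi$ on the $Q$-cells, let $P_\varphi(t)$ be the probability that $\sum_{a=1}^Q\varphi(a,i_a)>t$, where the $i_a$ are independent and uniform in $\{1,\dots,n/Q\}$. The mean of this sum is $(Q/n)\sum_b\varphi(b)$.

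**LEMMA 4.1.** *The maps can be chosen with the following properties.*

(a) *For each scale $q$, each integer $s$ with $n/k^2\leqslant s\leqslant n$, and each $S$ with $|S|\leqslant s$,*
$$d_q(S)\leqslant6q^2s^2/n+8Ls.$$

(b) *Let $\varphi$ be any function from the $Q$-cells to $\{0,1/Q,\dots,1\}$, and let $t\in\{Q/2,\,2L\}$. The proportion of points $x$ with $\sum_{b\ni x}\varphi(b)>t$ is at most $P_\varphi(t)+1/(100k)$.*

(c) *At most $N/100$ points lie in a cell, of any scale, with more than $k^6$ points.*

*Proof.* Choose all values of all the maps independently and uniformly.

For (a), it suffices to treat $|S|=s$, since $d_q$ is monotone. Reveal the $qs$ values on $S$ one at a time. Each falls into an already occupied cell with conditional probability at most $sq/n$, and $d_q(S)$ counts these events. For a positive integer $r\geqslant6q^2s^2/n$,
$$\Pr(d_q(S)\geqslant r)\leqslant\binom{qs}r\Bigl(\frac{sq}n\Bigr)^r\leqslant\Bigl(\frac{3q^2s^2}{nr}\Bigr)^r\leqslant2^{-r}.$$
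So a given $S$ violates (a) with probability at most $k^{-8s}$. There are at most $(3N/s)^s\leqslant k^{7s}$ such sets. Summing over $s$ and $q$, we see that (a) fails with probability at most $L/k$.

By Hoeffding's inequality and a union bound, (b) fails with probability at most $2(Q+1)^n\exp(-nk^2/5000)<1/4$.

For (c), note that a given point lies in at most $2Q$ cells, each of expected size at most $1+NQ/n\leqslant2k^4Q$. By Markov's inequality, one of them has more than $k^6$ points with probability at most $4/k$. Hence (c) fails with probability at most $400/k$.

The three probabilities have sum less than $1$. □

Fix such maps. Let $\Omega$ be the set left after deleting the points described in (c), and restrict all cells to $\Omega$. Since $q^2\leqslant k$, property (a) gives, for integers $s$,
$$n/k^2\leqslant s\leqslant n/k,\quad |S|\leqslant2s\quad\Longrightarrow\quad d_q(S)\leqslant24s+16Ls\leqslant20Ls. \tag{4.1}$$

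Every cell $b$ now has at most $k^6$ points. By Proposition 2.3, there are unit vectors $\sigma_b(x)\in\mathbb R^{67L}$, $x\in b$, with $|\langle\sigma_b(x),\sigma_b(y)\rangle|\leqslant1/2$ for $x\neq y$. Extend $\sigma_b$ by zero outside $b$.

Let $\mathcal Z\subset\mathbb R^\Omega$ be spanned by the indicators $1_b$ and the coordinates of the $\sigma_b$, for all cells of all scales. It contains the constants, and
$$\dim\mathcal Z\leqslant(L/2)\,n\,(67L+1)\leqslant34L^2n.$$
Let $C$ be its function cone. For $x\in b$, the function $v_{x,b}=1_b-2\langle\sigma_b(x),\sigma_b(\cdot)\rangle$ belongs to $\mathcal Z$ and satisfies
$$v_{x,b}(x)=-1,\qquad0\leqslant v_{x,b}\leqslant2\ \text{ on }b\setminus\{x\},\qquad v_{x,b}=0\ \text{ outside }b. \tag{4.2}$$

We shall twice use an elementary rearrangement bound. If $0\leqslant w\leqslant1/s$, $\sum_yw(y)\leqslant1$ and $\kappa\geqslant0$ on a finite set, where $s$ is a positive integer, then
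$$\sum_yw(y)\kappa(y)\leqslant\frac1s\max_{|S'|\leqslant s}\ \sum_{y\in S'}\kappa(y). \tag{4.3}$$

Now let $\mu_1,\dots,\mu_k$ be arbitrary probability measures on $\Omega$. We write $\mu_l(\rho)$ for the integral of any function $\rho$ on $\Omega$. The next lemma removes their large atoms.

**LEMMA 4.2.** *There are sets $H'\subset H\subset\Omega$ with $|H|\leqslant n$ and $|H'|\leqslant n/(256Q)$, and functions $\rho_x\geqslant0$ on $\Omega$ for $x\notin H'$, such that*

(a) *$\rho_x-\delta_x\in\mathcal Z$, and $\rho_x=\delta_x$ for $x\notin H$;*

(b) *$\mu_l(\rho_x)\leqslant2^{20}Lk/n$ for all $l$ and all $x\notin H'$;*

(c) *$\sum_{x\notin H'}\mu_l(\rho_x)\leqslant3L$ for all $l$.*

*Proof.* For each scale put
$$t_q=\frac n{256q},\qquad s_q=\Bigl\lceil\frac{t_q}{8k}\Bigr\rceil,\qquad A_q=\{x:\max_l\mu_l(\{x\})>1/s_q\}.$$
The number $t_q$ is an integer in $[n/k^2,n]$, and $s_q$ lies in $[n/k^2,n/k]$. Also $A_{2q}\subset A_q$ and $|A_q|\leqslant k(s_q-1)\leqslant t_q/8$.

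We construct decreasing sets $H_q$ with
$$A_q\subset H_q,\qquad|H_q|\leqslant t_q,$$
starting from $H_{q_0}=A_{q_0}$. Suppose that $H_q$ is given and $q<Q$. For $x\in H_q$, let $\mathcal P(x)$ be the family of $q$-cells that meet $H_q$ exactly in $x$. These families are pairwise disjoint. Put
$$M_l(x)=\sum_{b\in\mathcal P(x)}\mu_l(b\setminus\{x\}).$$

*Few points have $|\mathcal P(x)|<q/2$.* By Lemma 4.1(a), the number of pairs $(x,b)$ with $b$ a $q$-cell, $x\in H_q\cap b$ and $b\notin\mathcal P(x)$ is at most
$$2d_q(H_q)\leqslant qt_q\Bigl(\frac{12}{256}+\frac{16L}q\Bigr)\leqslant\frac{qt_q}8 .$$
Hence at most $t_q/4$ points of $H_q$ have $|\mathcal P(x)|<q/2$.

*Few points have large $M_l(x)$.* Let $S\subset H_q$ have $s_q$ points. For $y\notin H_q$, let $\kappa(y)$ be the number of $q$-cells that contain $y$ and meet $S$. If $S'\subset\Omega\setminus H_q$ and $|S'|\leqslant s_q$, then (4.1) gives
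$$\sum_{y\in S'}\kappa(y)\leqslant d_q(S\cup S')\leqslant20Ls_q.$$
Outside $H_q$, the atoms of $\mu_l$ are at most $1/s_q$. By (4.3),
$$\sum_{x\in S}M_l(x)\leqslant\sum_{y\notin H_q}\mu_l(\{y\})\,\kappa(y)\leqslant20L .$$
So for each $l$, at most $s_q-1$ points of $H_q$ have $M_l(x)>20L/s_q$. Over all $l$, this accounts for at most $t_q/8$ points.

Let $H_{2q}$ consist of $A_{2q}$ and these two kinds of exceptional points. Then $H_{2q}\subset H_q$ and
$$|H_{2q}|\leqslant t_q/16+t_q/4+t_q/8\leqslant t_{2q},$$
which completes the induction step.

For $x\in H_q\setminus H_{2q}$, define
$$\rho_x=\delta_x+\frac1{|\mathcal P(x)|}\sum_{b\in\mathcal P(x)}v_{x,b}.$$
By (4.2), $\rho_x\geqslant0$ and
$$\mu_l(\rho_x)\leqslant\frac{4M_l(x)}q\leqslant\frac{80L}{qs_q}\leqslant\frac{80\cdot2^{11}Lk}n\leqslant\frac{2^{20}Lk}n .$$
Since the families $\mathcal P(x)$ are disjoint, $\sum_xM_l(x)\leqslant\sum_{q\text{-cells }b}\mu_l(b)=q$. Therefore
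$$\sum_{x\in H_q\setminus H_{2q}}\mu_l(\rho_x)\leqslant4. \tag{4.4}$$

Finally, put $H=H_{q_0}$, $H'=H_Q$, and $\rho_x=\delta_x$ for $x\notin H$. For these last points,
$$\mu_l(\rho_x)\leqslant1/s_{q_0}\leqslant2^{11}q_0k/n\leqslant2^{20}Lk/n.$$
This proves (a) and (b). By (4.4), the sum in (c) is at most $1+4\cdot L/2\leqslant3L$. □

**LEMMA 4.3.** *At least half of the points $x\in\Omega$ satisfy $R(\lambda_x\mid\mu)\geqslant n/(2^{35}L^3\sqrt k)$.*

*Proof.* All cells in this proof are $Q$-cells. Put $w_l(y)=\mu_l(\rho_y)$ for $y\notin H'$, and $w_l=0$ on $H'$. Write $w_l(b)=\sum_{y\in b}w_l(y)$, and let
$$\beta=2^{33}L^2k/n,\qquad s=\lceil n/(256k)\rceil\in[n/k^2,\,n/k].$$
Call a cell $b$ *bad* if it meets $H'$ or if $w_l(b)>\beta$ for some $l$. Call it *good* otherwise.

We first count the bad cells. Let $\mathcal U$ be a family of $s$ cells, and let $\kappa(y)$ be the number of its members containing $y$. For $|S'|\leqslant s$, (4.1) gives
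$$\sum_{y\in S'}\kappa(y)\leqslant s+d_Q(S')\leqslant21Ls.$$
By Lemma 4.2, inequality (4.3) applies to $w_l/(2^{20}L)$. Hence
$$\sum_{b\in\mathcal U}w_l(b)\leqslant21\cdot2^{20}L^2<s\beta .$$
For each $l$, therefore, at most $s-1$ cells have $w_l(b)>\beta$. The number of bad cells is at most
$$k(s-1)+Q|H'|\leqslant n/128.$$

Let $\varphi_0$ be the indicator of the bad cells. By Markov's inequality, $P_{\varphi_0}(Q/2)\leqslant1/64$.

For $1\leqslant l\leqslant k$, let $\varphi_l(b)=\lceil Qw_l(b)/\beta\rceil/Q$ on good cells and $\varphi_l=0$ on bad cells. Its values lie in $\{0,1/Q,\dots,1\}$. Since $\sum_bw_l(b)\leqslant3LQ$ and $Q^2=k$,
$$\frac Qn\sum_b\varphi_l(b)\leqslant\frac Qn\Bigl(\frac{3LQ}\beta+\frac nQ\Bigr)\leqslant2 .$$
Using $2^t\leqslant1+t$ on $[0,1]$, independence and Markov's inequality, we get
$$P_{\varphi_l}(2L)\leqslant2^{-2L}\exp(2)\leqslant8/k^2.$$

Now apply Lemma 4.1(b) and (c), and recall that $|H|\leqslant N/k^4$. Apart from a proportion of at most
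$$\frac1{100}+\frac1{k^4}+\frac1{64}+\frac8k+\frac{k+1}{100k}<\frac12$$
of the original $N$ points, every $x$ belongs to $\Omega\setminus H$, lies in at least $Q/2$ good cells, and satisfies $\sum_{b\ni x}\varphi_l(b)\leqslant2L$ for $l=1,\dots,k$. Fix such an $x$.

For a good cell $b$, put
$$g_b=\sum_{y\in b}\rho_y=1_b+\sum_{y\in b}(\rho_y-\delta_y).$$
The first expression is nonnegative and the second lies in $\mathcal Z$, so $g_b\in C$. Also $\mu_l(g_b)=w_l(b)$, and $g_b(x)\geqslant\rho_x(x)=1$ if $x\in b$.

Let $z\in C$ be the sum of the $g_b$ over the good cells containing $x$. Then
$$z(x)\geqslant Q/2,\qquad\mu_l(z)\leqslant\beta\sum_{b\ni x}\varphi_l(b)\leqslant2L\beta\quad\text{for all }l.$$
Thus $R(\lambda_x\mid\mu)\geqslant Q/(4L\beta)=n/(2^{35}L^3\sqrt k)$. □

*Proof of Theorem 4.1.* The cone was chosen before the measures $\mu_l$, and every element of $B^k$ is represented by such measures. Give equal weights to the evaluations $\lambda_x$, $x\in\Omega$, and apply Lemma 4.3. □

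*Proof of the lower bound in Theorem 3.2.* The case $m=1$ is trivial, so let $m\geqslant2$. Let $k'$ be the least power of $4$ with $k'\geqslant\max\{k,2^{40}\}$, and put $L=\log_2k'$. Then $k'\leqslant2^{40}k$ and $L\leqslant40\log_22k$.

Suppose first that $m\geqslant34L^2k'$. Let $n$ be the largest power of $2$ with $34L^2n\leqslant m$. Then $n\geqslant k'$ and $n>m/(68L^2)$. Theorem 4.1 gives a polyhedral cone with
$$\gamma_k\geqslant\gamma_{k'}\geqslant\frac{c\,m}{\sqrt k\,\log^52k}.$$

Otherwise $m\leqslant c'k\log^22k$. Let $\Omega$ have $km$ points. By Proposition 2.3, choose unit vectors $\sigma(x)\in\mathbb R^{m-1}$ whose pairwise inner products have absolute value at most $a=2\sqrt{\ln(km)/(m-1)}$. Let $\mathcal Z$ be spanned by the constants and the coordinates of $\sigma$.

The function $z_x=a+\langle\sigma(x),\sigma(\cdot)\rangle$ satisfies $z_x(x)\geqslant1$ and $0\leqslant z_x\leqslant2a+\delta_x$. By Lemma 2.2 and the bound on $m$,
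$$\gamma_k\geqslant\frac1{2a+1/m}\geqslant c\sqrt{\frac m{\log2k}}\geqslant\frac{c'\,m}{\sqrt{\min\{k,m\}}\,\log^{3/2}2k}.$$
This completes the proof. □

## 5. The Pareto and Semidefinite Cones

We conclude with two cones that are common in applications.

**THEOREM 5.1.** *For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, we have $m/k\leqslant\gamma_k(C,e)\leqslant\lceil m/k\rceil$.*

*Proof.* The lower bound is Lemma 2.2 with $a=0$. For the upper bound, split the coordinates into at most $k$ groups of size at most $\lceil m/k\rceil$, and let the $\mu_l$ be the averages over the groups. If $z\geqslant0$ and all $\mu_l(z)\leqslant1$, then every coordinate of $z$ is at most $\lceil m/k\rceil$. □

For the semidefinite cone, $n$ points are no better than one point, up to a constant factor.

**THEOREM 5.2.** *Let $C$ be the cone of positive semidefinite real symmetric $n\times n$ matrices. For all $n,k\geqslant1$,*
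$$c\max\Bigl\{1,\frac n{\log(2+k/n)}\Bigr\}\leqslant\gamma_k(C,I)\leqslant c'\max\Bigl\{1,\frac n{\log(2+k/n)}\Bigr\}.$$

We use two published inequalities. The Gaussian correlation inequality (Royen, 2014) says that the standard Gaussian measure of an intersection of origin-symmetric closed convex sets is at least the product of their measures. Urysohn's inequality (see Schneider, 2014) says that the support function $h_W$ of a convex body $W\subset\mathbb R^n$ has mean at least $(\mathrm{vol}\,W/\omega_n)^{1/n}$ over the unit sphere. Here $\omega_n\leqslant(2\pi/n)^{n/2}\exp(n/2)$ is the volume of the unit ball.

*Proof.* Under the trace pairing, $B$ consists of the positive semidefinite matrices of trace $1$, and $\psi$ is the largest eigenvalue.

*Upper bound.* Taking every $\mu_l=I/n$ gives $\gamma_k\leqslant n$, which suffices for $k<5n$. Otherwise put $r=\min\{n,\lfloor\log_5(k/n)\rfloor\}$. Split $\mathbb R^n$ into $\lceil n/r\rceil\leqslant2n/r$ coordinate subspaces of dimension at most $r$. In the unit sphere of each, take a $1/2$-net with at most $5^r$ points. This gives at most $n5^r\leqslant k$ unit vectors $v$, and we let the $\mu_l$ be the matrices $vv^{\mathsf T}$.

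A unit vector $\xi$ has a projection of squared length at least $r/(2n)$ on one of the subspaces. Hence some $v$ satisfies
$$\langle v,\xi\rangle^2\geqslant(7/8)^2\,r/(2n)\geqslant r/(4n).$$
Applying this to a leading eigenvector of $z\in C$ gives $v^{\mathsf T}zv\geqslant\psi(z)\,r/(4n)$. Thus $\gamma_k\leqslant4n/r$.

*Lower bound.* Put $\eta=1/(2+k/n)$ and $\tau=4\ln(\sqrt2/\eta)$. Partition the unit sphere into finitely many sets of positive measure and diameter at most $1/(26\sqrt\tau)$. Let $p_j$ be their normalized measures, choose a point $\xi_j$ in each, and put $\lambda_j=\xi_j\xi_j^{\mathsf T}$.

Given $\mu\in B^k$, set $\mu_0=I/n$ and
$$W=\{v\in\mathbb R^n:v^{\mathsf T}\mu_lv\leqslant\tau\ \text{ for }0\leqslant l\leqslant k\}.$$
Let $G$ be a standard Gaussian vector. Diagonalizing $\mu_l$ and using convexity gives $\mathbb E\exp(G^{\mathsf T}\mu_lG/4)\leqslant\sqrt2$. Hence $\Pr(G^{\mathsf T}\mu_lG>\tau)\leqslant\eta$. By Gaussian correlation,
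$$\Pr(G\in W)\geqslant(1-\eta)^{k+1}\geqslant\exp(-2\eta(k+1))\geqslant\exp(-2n).$$
It follows that $\mathrm{vol}\,W\geqslant(2\pi)^{n/2}\exp(-2n)$. By Urysohn's inequality, the mean of $h_W$ is at least $\exp(-5/2)\sqrt n\geqslant\sqrt n/13$.

The constraint with $l=0$ makes $h_W$ Lipschitz with constant $\sqrt{\tau n}$. Therefore $\sum_jp_jh_W(\xi_j)\geqslant\sqrt n/26$. Testing with $z=vv^{\mathsf T}/\tau$, $v\in W$, shows that $R(\lambda_j\mid\mu)\geqslant h_W(\xi_j)^2/\tau$. By Jensen's inequality,
$$\sum_jp_jR(\lambda_j\mid\mu)\geqslant\frac n{676\,\tau}.$$
Together with $\gamma_k\geqslant1$, this proves the lower bound. □
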